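\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mthd}{Method}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PT}{\mathsf{P}}

\begin{document}

\title{On the Limits of Vectorizing Projected Sweeps and Banded Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A projected Gauss--Seidel or SOR sweep for the linear complementarity problem is computed one component at a time. Projected type and modulus-based methods avoid this by using linear solves and componentwise absolute values. We show that a few such operations cannot replace the sweep. For every five-point matrix with constant negative couplings on an $m\times m$ grid, reproducing one lexicographic sweep exactly takes $\Omega(m/\log m)$ rounds of polynomially many linear operations and sign tests in the worst case. The usual wavefront schedule is therefore optimal up to a logarithm. If the linear systems may depend on computed values, and not only on their signs, the bound is $\Omega(\sqrt{m/\log m})$. For rational data written in binary, the sweep is $\PT$-complete. For banded problems of order $n$ we locate the threshold. Tridiagonal $P$-matrix and pentadiagonal $M$-matrix problems are solved exactly in $\lceil\log_2n\rceil+2$ linear rounds, whereas pentadiagonal $H_+$-matrix and heptadiagonal $M$-matrix problems can need $\Omega(n/\log n)$. The lower bounds concern high accuracy: with a tolerance $\epsilon$, the size $m$ or $n$ in the numerator is capped at $\log(1/\epsilon)$.
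\end{abstract}

\section{Introduction}

Obstacle problems, contact problems and the valuation of American options all lead, after discretization, to a linear complementarity problem with a large sparse matrix; see \cite{CPS}. Given $A\in\R^{n\times n}$ and $\sigma\in\R^n$, the problem LCP$(\sigma,A)$ asks for $\lambda\in\R^n$ with
\begin{equation}\label{lcp}
\lambda\ge0,\qquad A\lambda+\sigma\ge0,\qquad \lambda^T(A\lambda+\sigma)=0 .
\end{equation}

Splitting methods for \eqref{lcp} come in two forms. In the first, whose prototype is the projected SOR method of Cryer \cite{Cryer}, each new component is projected before it is used for the next one. In the second, a whole linear system is solved and the nonlinearity is applied to all components at once. The modulus-based methods of Bai \cite{Bai} have this form; see \cite{Review} for a recent survey. Kumar, Deepmala and Das \cite{KDD} pointed out that the componentwise method of Fang \cite{Fang} saves iterations but is slow because of its sequential evaluation. This led them to the projected type iteration
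\begin{equation}\label{kdd}
\lambda^{(\eta+1)}=(M+2I+D_A)^{-1}\big[(N+I+D_A)\lambda^{(\eta)}+|(A-I)\lambda^{(\eta)}+\sigma|-\sigma\big],
\end{equation}
where $A=M-N$ and $D_A$ is the diagonal part of $A$. They tested it on two five-point matrices. Their remark raises a basic question. Can a few steps of the second form, with well chosen splittings, do the work of one sweep of the first form?

For $M$-matrices there are reasons to hope so. Without the projection, a sweep is one linear solve. With it, each component is a monotone convex function of $\sigma$, so it cannot oscillate along any straight line of data. The five-point sweep is also a planar computation, and monotone planar Boolean circuits can be evaluated fast in parallel \cite{Gold,GHR}. Parallel projected relaxation is still being developed \cite{YS}, and $O(n^{1/3})$ linear solves, up to logarithms, give an approximate solution of \eqref{lcp} for symmetric $M$-matrices \cite{Vladu}. On the negative side, growth of iteration counts has been studied for particular methods \cite{PH}, and general Markov decision problems are $\PT$-complete \cite{PT}. These results give no bound for all methods on a fixed stencil.

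In this article we answer the question. We count rounds in a model that allows arbitrary linear solves and sign tests, and we prove the following.
\begin{enumerate}
\item On an $m\times m$ grid, one exact projected sweep for a five-point matrix with constant negative couplings needs $\Omega(m/\log m)$ linear rounds of polynomial width, and it is $\PT$-complete (Theorem \ref{five}). This holds for every relaxation parameter. It covers the Laplacian and both test matrices of \cite{KDD}.
\item For the exact solution of banded problems, the worst-case number of such rounds is as follows (Theorems \ref{hard} and \ref{easy}).
\end{enumerate}
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
 & tridiagonal & pentadiagonal & heptadiagonal\\
\hline
$M$-matrices & $O(\log n)$ & $O(\log n)$ & $\Omega(n/\log n)$\\
$H_+$- or $P$-matrices & $O(\log n)$ & $\Omega(n/\log n)$ & $\Omega(n/\log n)$\\
\hline
\end{tabular}
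\end{center}
The three easy cases lie in $\NC$. The three hard cases contain $\PT$-complete families of triangular matrices, for which a single componentwise sweep gives the exact solution.

The main idea is to move the data along a parabola. There a recurrence with nonnegative coefficients can fold an interval onto itself, in spite of convexity. Repeating the same values periodically across the grid removes the need for crossing wires. Lifting to a parabola is a standard device of computational geometry \cite{ES}. The passage from oscillation to a lower bound follows Telgarsky \cite{Tel} and Mulmuley \cite{Mul}, and our reductions start from a theorem of Karloff and Ruzzo \cite{KR}. The closest predecessor of the positive result is the sequential algorithm of G\"artner and Sprecher \cite{GS} for tridiagonal $P$-matrices.

Section 2 contains the definitions and the model. Section 3 gives the folding recurrence, its embedding in the grid, and a method for narrow bands. The complexity theorems are proved in Section 4. Section 5 works out two examples, and Section 6 concludes.

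\section{Preliminaries}

Inequalities, absolute values and $x_+=\max\{0,x\}$ are understood componentwise. Logarithms have base $2$. We write $A_{FG}$ for the submatrix with rows $F$ and columns $G$. The \emph{support} of $x\ge0$ is $\{i:x_i>0\}$.

\begin{defn}\cite{CPS}
A square matrix is a \emph{$P$-matrix} if its principal minors are positive. It is an \emph{$M$-matrix} if it has nonpositive off-diagonal entries and a nonnegative inverse. It is an \emph{$H_+$-matrix} if its diagonal is positive and it becomes an $M$-matrix when each off-diagonal $a_{ij}$ is replaced by $-|a_{ij}|$. It is tridiagonal, pentadiagonal or heptadiagonal if $a_{ij}=0$ whenever $|i-j|$ exceeds $1$, $2$ or $3$, respectively.
\end{defn}

\begin{defn}\label{model}
Fix $A$ of order $n\ge2$, and let $T\ge1$ and $W\ge n$. A \emph{vector method} with $T$ rounds and width $W$ keeps a list of real numbers, initially the entries of $\sigma$. In each round it chooses at most $W$ functions of the list, appends their values, and records whether each value is negative, zero or positive. The choice may depend in any way on $A$ and on the signs recorded in earlier rounds. The output consists of the first $n$ values of the last round.

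The method is \emph{linear} if all the chosen functions are affine. It is \emph{rational} if in each round they are quotients of polynomials of degree at most $W$, with a common denominator that does not vanish on the current list.
\end{defn}

Once the signs of a vector are recorded, its absolute value and its projection are linear functions of it. Hence one step of \eqref{kdd}, with or without a projection, takes a bounded number of linear rounds. The same is true of modulus-based and active set steps. The splitting may be dense and may change at every step, and all computation with $A$ alone is free. By Cramer's rule, rational rounds also cover systems whose entries depend on the iterates, as in interior point methods.

As usual, $\NC$ is the class of problems solvable in polylogarithmic parallel time with polynomially many processors. We use $\NC$ reductions, so a $\PT$-complete problem is not in $\NC$ unless $\NC=\PT$. In these statements the data are rational numbers written in binary. Iterated sums, iterated products and matrix inverses can be computed in $\NC$; see \cite{GHR}.

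\begin{lem}\label{std}\cite{CPS}
Every $M$-matrix is an $H_+$-matrix, and every $H_+$-matrix is a $P$-matrix. Each class is closed under taking principal submatrices. For a $P$-matrix $A$, the problem \eqref{lcp} has exactly one solution for every $\sigma$.
\end{lem}

\begin{lem}\label{sauer}\cite{Sauer}
If a family $\F$ of subsets of an $n$-element set has more than $\sum_{j<r}\binom nj$ members, then there is an $r$-element set $J$ such that every subset of $J$ equals $F\cap J$ for some $F\in\F$.
\end{lem}

\begin{lem}\label{knap}\cite{KR}
The following superincreasing knapsack problem is $\PT$-complete. Given positive integers $w_1,\dots,w_p$ with $w_i>\sum_{j>i}w_j$, and an integer $w$ with $0\le w\le\sum_jw_j$, decide whether $w$ is the sum of a subset of the $w_i$.
\end{lem}

The next lemma is a one-variable form of the counting arguments in \cite{Mul,Tel}.

\begin{lem}\label{count}
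Let the entries of $\sigma(\xi)$ be polynomials of degree at most $2$ in $\xi\in[0,1]$. Suppose that one output component of a vector method lies alternately strictly below and strictly above a fixed number at $2^k+1$ increasing values of $\xi$. Then $k<(T+1)\log(6W)$ if the method is linear, and $k<(T+1)^2\log(6W)$ if it is rational.
\end{lem}

\begin{proof}
Put $D_t=2$ in the linear case and $D_t=2(W+1)^t$ in the rational case. We claim that after $t$ rounds, $[0,1]$ splits into at most $(3WD_t)^t$ intervals, single points allowed, with the following property. On each interval the recorded signs are constant, and the entries of the list are quotients of polynomials in $\xi$ of degree at most $D_t$, with a common denominator that has no zero there.

This is clear for $t=0$. On an interval obtained after $t-1$ rounds, the functions chosen in round $t$ are fixed. Substituting and passing to a common denominator gives degrees at most $D_t$. The new numerators that are not identically zero have at most $WD_t$ zeros in total. These cut the interval into at most $2WD_t+1\le3WD_t$ parts, which proves the claim.

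A final interval contains at most $D_T+1$ of the given points, because a nonzero polynomial of degree at most $D_T$ vanishes between any two consecutive ones. Thus $2^k<(3WD_T)^{T+1}$. Finally, $3WD_T$ equals $6W$ in the linear case and is at most $(6W)^{T+1}$ in the rational case.
\end{proof}

\section{Main results}

Fix positive numbers $R_0,\dots,R_k$ with $R_{t-1}\ge2R_t$, and put
\[
c_t=R_{t-1}-R_t,\qquad H=R_0^2,\qquad V_\tau(z)=H-(z-\tau)^2 .
\]
Given $\xi\in[0,R_0]$, let $u_0=V_0(\xi)$ and $v_0=V_{R_0}(\xi)$. Both are nonnegative. At stage $t=1,\dots,k$ write $R=R_{t-1}$, $r=R_t$, $h=H-r^2$ and
\[
\ell_\tau=\Big(1-\frac\tau R\Big)u_{t-1}+\frac\tau R\,v_{t-1}+\tau(R-\tau),\qquad0\le\tau\le R,
\]
and compute
\begin{equation}\label{fold}
p_t=(\ell_{R-2r}-h)_+,\quad u_t=(\ell_{R-r})_+,\quad s_t=(v_{t-1}-h)_+,\quad v_t=(p_t+s_t+h)_+ .
\end{equation}
Every variable enters \eqref{fold} with a nonnegative coefficient. The following result shows that this recurrence nevertheless carries out the fold $z\mapsto|z-c_t|$.

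\begin{thm}\label{folding}
Let $z_0=\xi$ and $z_t=\min\{|z_{t-1}-c_t|,\,2R_t\}$. Then
\begin{equation}\label{inv}
u_t\le V_0(z_t),\qquad v_t\le V_{R_t}(z_t),
\end{equation}
with equality in both if $|z_{j-1}-c_j|\le2R_j$ for all $1\le j\le t$. In particular:
\begin{enumerate}
\item[(a)] If $R_t=2^{-t}$, all coefficients in \eqref{fold} belong to $\{0,\frac12,1\}$ and all constant terms to $[-1,1]$. At $\xi=j2^{-k}$, $0\le j\le2^k$, we have $u_k=1$ for odd $j$ and $u_k=1-4^{-k}$ for even $j$.
\item[(b)] For an instance of Lemma \ref{knap}, let $k=p+1$, $R_t=1+\sum_{j\ge t}w_j$ for $1\le t\le k$, $R_0=2R_1$ and $\xi=2w+1$. Then $(u_k+1-H)_+$ is $1$ if $w$ is a subset sum, and $0$ otherwise.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose first that equality holds in \eqref{inv} at $t-1$. Write $z=z_{t-1}$, $c=c_t=R-r$ and $y=|z-c|\le R_0$. Expanding the squares gives $\ell_\tau=V_\tau(z)$. Hence $u_t=H-y^2\le V_0(z_t)$, with equality if $y\le2r$.

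Let $g(x)=(x(2r-x))_+$. Since $R-2r=c-r$ and $R=c+r$,
\[
p_t=\big(r^2-(z-c+r)^2\big)_+=g(c-z),\qquad s_t=\big(r^2-(z-c-r)^2\big)_+=g(z-c).
\]
The function $g$ vanishes outside $(0,2r)$, so $p_t+s_t=g(y)=z_t(2r-z_t)$. Therefore $v_t=V_r(z_t)$. If only the inequalities hold at $t-1$, they still hold at $t$, because \eqref{fold} is nondecreasing in $u_{t-1}$ and $v_{t-1}$. This proves the first assertion by induction.

(a) Here $R=2r$ and $H=1$, which gives the coefficients and constants. By induction $z_{t-1}\in[0,2R_t]$, so $z_t=|z_{t-1}-R_t|$ and equality holds in \eqref{inv}. Again by induction, $z_t$ is the distance from $\xi$ to the nearest odd multiple of $2^{-t}$. Now use $u_k=1-z_k^2$.

(b) The superincreasing property gives $R_{t-1}\ge2R_t$. Also $c_1=1+\sum_jw_j$, $c_{t+1}=w_t$ and $0\le\xi\le R_0$. Let $\Sigma_k=\{0\}$ and $\Sigma_{t-1}=\{c_t\pm x:x\in\Sigma_t\}$. Since $c_t\ge R_t$, backward induction gives $\Sigma_t\subset[0,R_t)$. Consequently
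\begin{equation}\label{chain}
z_{t-1}\in\Sigma_{t-1}\iff|z_{t-1}-c_t|\in\Sigma_t\iff z_t\in\Sigma_t .
\end{equation}
The set $\Sigma_0$ consists of the numbers $c_1\pm w_1\pm\dots\pm w_p$. So $\xi\in\Sigma_0$ exactly when $w$ is a subset sum. In that case equality holds in \eqref{inv} and $z_k=0$, so $u_k=H$. Otherwise $z_k$ is a positive integer and $u_k\le H-1$.
\end{proof}

We now place \eqref{fold} on a grid. A \emph{grid recurrence of side $K$} has the form
\begin{equation}\label{grid}
y_{ij}=(\alpha_{ij}y_{i-1,j}+\beta_{ij}y_{i,j-1}+\gamma_{ij})_+,\qquad0\le i,j\le K,
\end{equation}
with \emph{weights} $\alpha_{ij},\beta_{ij}\ge0$, \emph{constants} $\gamma_{ij}$, and $y=0$ outside the grid. Its \emph{output} is $y_{KK}$.

\begin{lem}\label{periodic}
The number $u_k$ is the output of a grid recurrence of side $4k$. Each weight is $0$, $1$ or a coefficient of \eqref{fold}. Each constant is $0$, $u_0$, $v_0$ or a constant term of \eqref{fold}.
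\end{lem}

\begin{proof}
Put $K=4k$. For $0\le l\le K$ and $0\le\nu\le K-l$, call the cell $(\nu+l,K-\nu)$ position $\nu$ of level $l$. Its two predecessors are positions $\nu$ and $\nu+1$ of level $l-1$. Give zero weights and constants to the cells with $i+j<K$. On level $0$ use zero weights and the constants $u_0,v_0,v_0$, repeated with period three.

All later levels also have period three. Stage $t$ takes four levels:
\[
(u_{t-1},v_{t-1},v_{t-1})\to(p_t,s_t,u_t)\to(v_t,u_t,u_t)\to(u_t,u_t,v_t)\to(u_t,v_t,v_t).
\]
In each step, entry $\nu$ is obtained from the cyclically consecutive entries $\nu$ and $\nu+1$ of the previous triple, either by \eqref{fold} or by copying a nonnegative number. Position $0$ of level $4k$ is the cell $(K,K)$, and it holds $u_k$.
\end{proof}

For a fixed stencil the weights are not ours to choose. The next lemma removes them.

\begin{lem}\label{lanes}
Consider a grid recurrence of side $K$ with $|\gamma_{ij}|\le G$.
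\begin{enumerate}
\item[(a)] If its weights are integers less than $2^N$, $N\ge1$, it has the same output as a grid recurrence of side $(N+4)K$ with weights in $\{0,1,2\}$. Each new constant is an old constant or $0$.
\item[(b)] If its weights are in $\{0,1,2\}$, it has the same output as a grid recurrence of side $6K$ with all weights equal to $1$. Each new constant is an old constant, $0$ or $-4G\,5^{2K}$.
\end{enumerate}
The placement of the constants does not depend on their values.
\end{lem}

\begin{proof}
Let $L\ge4$. Place the old cell $(i,j)$ at the \emph{node} $i(L,1)+j(1,L)$. Join the nodes $P$ and $P+(L,1)$ by a horizontal \emph{lane} with two tracks,
\[
\text{lower: }P+(x,0),\ 1\le x\le L-2;\qquad\text{upper: }P+(x,1),\ 2\le x\le L-1 .
\]
Join $P$ and $P+(1,L)$ by the mirror image of this lane in the diagonal.

We first check that distinct lanes have no equal or adjacent cells, where adjacent means at distance one. By symmetry it suffices to consider the horizontal lane starting at the origin. Its cells and their neighbours lie in $[0,L]\times[-1,2]$. A node $(X,Y)$ has indices
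\[
i=\frac{LX-Y}{L^2-1},\qquad j=\frac{LY-X}{L^2-1}.
\]
A horizontal lane starting at $(X,Y)$ meets the rectangle only if $|X|\le L-1$ and $|Y|\le2$. This forces $j=0$ and then $i=0$. A vertical lane meets it only if $-1\le X\le L$ and $-L\le Y\le1$. This forces $i\in\{0,1\}$ and $j\in\{-1,0\}$, so the two lanes share an end node. In coordinates centred at that node, $|x|-|y|\ge1$ on the horizontal lane and $|x|-|y|\le-1$ on the vertical lane. They are therefore not adjacent. Finally, the only nodes in the rectangle are the two end nodes, and they touch the lane only at $(1,0)$ and $(L-1,1)$.

In both parts, nodes keep their old constants and lane cells get the constant $0$. Suppose that the first node of a lane holds $y\ge0$ and that the lane represents the weight $\alpha$. It suffices to make the last cell of the lane hold $\alpha y$, since the next node then adds its two predecessors with weight $1$.

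(a) Take $L=N+3$ and let the lower track copy $y$. The tracks overlap in $N$ columns. In these columns, each upper cell takes twice its left neighbour plus one binary digit of $\alpha$ times its lower neighbour, starting with the leading digit. The last upper cell copies the result $\alpha y$. Cells outside the nodes and lanes get zero weights and constants.

(b) Take $L=5$ and keep only the cells of the lower track with $x\le\alpha+1$. Give the constant $-4G\,5^{2K}$ to every cell that is neither a node nor a remaining lane cell. As long as these cells hold $0$, the lower track holds $y$. The upper track receives $y$ once in each of the $\alpha$ columns $2,\dots,\alpha+1$, so it ends with $\alpha y$. In the old recurrence $y_{ij}\le G\,5^{i+j}$, so no node or lane cell exceeds $2G\,5^{2K}$. By induction along the sweep, all other cells do hold $0$.
\end{proof}

We turn to narrow bands, where no such construction is possible. Let $\kappa=1$ if $A$ is a tridiagonal $P$-matrix and $\kappa=2$ if $A$ is a pentadiagonal $M$-matrix. For an interval $S$ of indices, let $\partial S$ consist of its first $\kappa$ and last $\kappa$ elements. Let $\F(S)$ be the family of supports of the solutions of LCP$(\sigma',A_{SS})$, where $\sigma'\in\R^S$ runs over all vectors that agree with $\sigma$ outside $\partial S$.

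\begin{thm}\label{few}
If $A$ is a tridiagonal $P$-matrix or a pentadiagonal $M$-matrix, then $|\F(S)|\le(n+1)^9$ for every $\sigma$ and every interval $S$.
\end{thm}

\begin{proof}
Case 1. Let $A$ be a tridiagonal $P$-matrix. Take $F\in\F(S)$ with $F\ne S$, and let $j\le j'$ be the first and last elements of $S\setminus F$. The interval $J=\{j+1,\dots,j'-1\}$ misses $\partial S$. On $J$ the solution solves LCP$(\sigma_J,A_{JJ})$, so it is determined by Lemma \ref{std}. Thus $(j,j')$ determines $F$, and $|\F(S)|\le n^2+1$.

Case 2. Let $A$ be a pentadiagonal $M$-matrix. Join $i,j\in S$ when $1\le|i-j|\le2$. Place the indices on a circle from left to right, the odd ones on the upper half and the even ones on the lower half, and draw the edges as chords. The edges $\{i,i+2\}$ join neighbours on the circle, and the edges $\{i,i+1\}$ form a zigzag. So two chords can meet only at a common endpoint.

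Let $x',x''$ be the solutions for two admissible vectors $\sigma',\sigma''$, and put $e=x'-x''$. We claim that every connected component $C$ of $\{i:e_i>0\}$ meets $\partial S$. Otherwise $\sigma'_C=\sigma''_C$. Since $x'_C>0$, complementarity gives $A_{CS}e\le0$. Every neighbour $j\notin C$ of $C$ has $e_j\le0$, so $A_{CC}e_C\le0$. As $A_{CC}^{-1}\ge0$, we get $e_C\le0$, a contradiction. The same holds for $\{i:e_i<0\}$. There are thus at most four components in all, and at most four pairs made of a positive and a negative component.

Suppose that $|\F(S)|>(n+1)^9$. Lemma \ref{sauer} with $r=10$ gives indices $i_1,\dots,i_{10}$, which we list in circular order. Choose $x'$ whose support contains exactly $i_1,i_3,\dots,i_9$ among them, and $x''$ whose support contains exactly the other five. Then $e$ alternates in sign on these indices. Two of the five pairs $(i_1,i_2),\dots,(i_9,i_{10})$ lie in the same pair of components. This gives two disjoint paths in the disc whose endpoints alternate on the circle, which is impossible.
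\end{proof}

A set $F\subset S$ is the support of the solution of LCP$(\sigma',A_{SS})$ exactly when
\begin{equation}\label{test}
-A_{FF}^{-1}\sigma'_F>0,\qquad \sigma'_{S\setminus F}-A_{S\setminus F,F}A_{FF}^{-1}\sigma'_F\ge0 .
\end{equation}
Together with Theorem \ref{few}, this leads to the following method.

\begin{mthd}\label{merge}
Let $A$ be a tridiagonal $P$-matrix or a pentadiagonal $M$-matrix.\\
\textbf{Step 1}: Halve $\{1,\dots,n\}$ repeatedly to obtain a binary tree of intervals. For each singleton $S$ set $\F(S)=\{\emptyset,S\}$.\\
\textbf{Step 2}: Go up the tree, treating all intervals of one level together. If $S$ has halves $S_1,S_2$, form all unions $F=F_1\cup F_2$ with $F_i\in\F(S_i)$. Keep $F$ if \eqref{test} holds for some values of the free entries $\sigma'_{\partial S}$.\\
\textbf{Step 3}: At the root, select the set $F$ for which \eqref{test} holds with $\sigma'=\sigma$. Return $\lambda_F=-A_{FF}^{-1}\sigma_F$, and $\lambda_i=0$ for $i\notin F$.
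\end{mthd}

\section{Complexity analysis}

We begin with five-point matrices. Let $m\ge2$, $n=m^2$ and, for $0\le i,j<m$,
\[
(A\lambda)_{ij}=d\lambda_{ij}-a\lambda_{i-1,j}-b\lambda_{i,j-1}-a'\lambda_{i+1,j}-b'\lambda_{i,j+1},\qquad a,b,d>0,
\]
with $\lambda=0$ outside the grid. The lexicographic projected SOR sweep with parameter $\omega>0$, started from zero, is
\begin{equation}\label{sweep}
\lambda_{ij}=\frac\omega d\,\big(a\lambda_{i-1,j}+b\lambda_{i,j-1}-\sigma_{ij}\big)_+ .
\end{equation}
Another starting vector only shifts $\sigma$. For $0\le\epsilon\le\frac12$, we say that a vector method has \emph{tolerance} $\epsilon$ if its error in the maximum norm is at most $\epsilon$ whenever $\|\sigma\|_\infty\le1$. We set $\log(1/0)=\infty$.

\begin{thm}\label{five}
Fix $a,b,d,\omega>0$.
\begin{enumerate}
\item[(1)] There is a constant $C=C(a,b,d,\omega)$ such that every vector method with $T$ rounds and width $W$ that computes \eqref{sweep} with tolerance $\epsilon$ satisfies
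\begin{equation}\label{bound}
T\ge\frac{\mu}{C\log W}\ \text{ if it is linear},\qquad T\ge\sqrt{\frac{\mu}{C\log W}}\ \text{ if it is rational},
\end{equation}
where $\mu=\min\{m,\log(1/\epsilon)\}$.
\item[(2)] If $a,b,d,\omega$ are rational, it is $\PT$-complete to decide, given a rational vector $\sigma$ of length $m^2$, whether the last component of \eqref{sweep} is positive.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\pi_{ij}=(\omega a/d)^i(\omega b/d)^j$. The substitution
\begin{equation}\label{gauge}
\lambda_{ij}=\pi_{ij}y_{ij},\qquad\sigma_{ij}=-\frac d\omega\,\pi_{ij}\gamma_{ij}
\end{equation}
turns \eqref{sweep} into the grid recurrence with all weights equal to $1$.

(1) Let $k\ge1$ with $24k<m$. Apply Lemma \ref{periodic} to the recurrence of Theorem \ref{folding}(a), and multiply $y_{ij}$ by $2^{i+j}$. The weights are now in $\{0,1,2\}$. The constants are polynomials of degree at most $2$ in $\xi$, bounded by $G=2^{8k}$ on $[0,1]$. Lemma \ref{lanes}(b) gives a recurrence of side $24k$ with unit weights, constants bounded by $4\cdot10^{8k}$, and output $2^{8k}u_k$.

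Define $\sigma(\xi)$ by \eqref{gauge} for $i,j\le24k$, and by zero elsewhere. The remaining cells do not influence $\lambda_{24k,24k}$. The sweep is positively homogeneous, so we may rescale by a factor independent of $\xi$ to make $\max_\xi\|\sigma(\xi)\|_\infty=1$. At the $2^k+1$ points $\xi=j2^{-k}$, the component $\lambda_{24k,24k}$ then alternates between two values at distance at least $B^{-k}$. Here $B\ge2$ depends only on $a,b,d,\omega$. If $2\epsilon<B^{-k}$, the computed component alternates about their midpoint, and Lemma \ref{count} applies.

Take the largest $k\ge1$ with $24k<m$ and $2\epsilon<B^{-k}$, or $k=0$ if there is none. Then $m\le24(k+1)$ or $\log(1/\epsilon)\le1+(k+1)\log B$. Thus $\mu=O(k+1)$, and \eqref{bound} follows from Lemma \ref{count}.

(2) The numbers in \eqref{sweep} have polynomial length, so the problem is in $\PT$. Given a superincreasing knapsack instance, apply Lemma \ref{periodic} to the recurrence of Theorem \ref{folding}(b). The last cell copies $u_k$. Give it the constant $1-H$, so that the output is positive exactly when $w$ is a subset sum.

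Let $Q=R_0R_1\cdots R_{k-1}$. Multiplying $y_{ij}$ by $Q^{i+j}$ makes all weights integers in $[0,Q]$. Now apply Lemma \ref{lanes}(a), then Lemma \ref{lanes}(b), and then \eqref{gauge}. The resulting grid has side $O(k\log Q)$. The role of each cell is determined by its coordinates and by single binary digits of the weights. Every entry of $\sigma$ has polynomial length and is obtained from the input by a bounded number of iterated sums and products. Hence this is an $\NC$ reduction, and Lemma \ref{knap} completes the proof.
\end{proof}

\begin{rem}
The bound for linear methods is optimal up to the factor $\log W$. The wavefront schedule, which treats one antidiagonal per round, is exact after $O(m)$ rounds. If $\omega(a+b)<d$, as in the experiments of \cite{KDD}, then updating all components of \eqref{sweep} simultaneously is a contraction. It reaches tolerance $\epsilon$ in $O(\log(1/\epsilon))$ rounds.
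\end{rem}

\begin{rem}
Take $a=b=\omega=1$ and $d=2$, and solve the linear recurrence $g_{ij}=\frac12(g_{i-1,j}+g_{i,j-1}+\sigma_{ij})$, which can be done in $\NC$. Then $f=\lambda+g$ satisfies $f_{ij}=\max\{g_{ij},\frac12(f_{i-1,j}+f_{i,j-1})\}$. So it is also $\PT$-complete to decide whether immediate exercise is optimal for an American claim on a recombining binomial tree, when the payoff at each node is part of the input.
\end{rem}

Now we consider the LCP itself. If $A=I-L$ with $L$ strictly lower triangular, the solution of \eqref{lcp} is given by the single sweep $\lambda_i=(\sum_{j<i}l_{ij}\lambda_j-\sigma_i)_+$.

\begin{thm}\label{hard}
Among the matrices $A=I-L$ with $L$ strictly lower triangular and $\|L\|_\infty\le\frac12$, consider (i) the heptadiagonal $M$-matrices and (ii) the pentadiagonal $H_+$-matrices.
\begin{enumerate}
\item[(1)] For every $n\ge2$, each class contains a matrix of order $n$ for which every vector method that solves \eqref{lcp} with tolerance $\epsilon$ satisfies \eqref{bound}, with $\mu=\min\{n,\log(1/\epsilon)\}$ and an absolute constant $C$.
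\item[(2)] On each class it is $\PT$-complete to decide, given rational $A$ and $\sigma$, whether $\lambda_n>0$.
\end{enumerate}
\end{thm}

\begin{proof}
For class (i), list $u_0,v_0$ and then, for each stage of \eqref{fold}, the six numbers
\[
p_t,\ u_t,\ s_t,\ v_t,\ u_t,\ v_t ,
\]
of which the last two are copies. Each entry is the positive part of an affine function, with nonnegative coefficients, of the three entries before it.

For class (ii) negative coefficients are allowed, and the usual representation of the absolute value suffices, as in \cite{Tel}. List $\tilde z_0=\xi$ and then, for each stage,
\[
e_t=(\tilde z_{t-1}-c_t)_+,\qquad\tilde z_t=(2e_t-\tilde z_{t-1}+c_t)_+=|\tilde z_{t-1}-c_t| .
\]
Each entry depends on the two entries before it.

In both lists, the absolute values of the coefficients of each entry sum to at most $3$. Multiplying the $i$th entry by $6^{-i}$ therefore gives the solution of an LCP in the required class.

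(1) Take $R_t=2^{-t}$ and the first $n$ entries of the list. The matrix does not depend on $\xi$. The vector $\sigma(\xi)$ has degree at most $2$ and norm at most $1$. If $6k+1\le n$, then $u_k$, or $\tilde z_k=z_k$, occurs among the first $6k+1$ entries. By Theorem \ref{folding}(a), its scaled value alternates at $2^k+1$ points between two numbers at distance at least $4^{-k}6^{-6k-1}$. We conclude as in Theorem \ref{five}.

(2) One sweep decides the question in polynomial time. For hardness, use the data of Theorem \ref{folding}(b). In class (i), append the entry $(u_k+1-H)_+$. In class (ii), append $(1-\tilde z_k)_+$; by the first equivalence in \eqref{chain}, the integer $\tilde z_k$ vanishes exactly when $w$ is a subset sum.
\end{proof}

\begin{rem}
For these classes and $W\ge n^2$, the optimal number of linear rounds is $\Theta(1+\mu/\log W)$. Indeed, $\|\lambda\|_\infty\le2$, and an error in the recurrence is halved every three steps. So each component can be computed from a window of $O(\mu)$ preceding entries of $\sigma$. With width $W/n$ per window, one round advances $\lfloor\log(W/n)\rfloor$ steps by trying all sign patterns.
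\end{rem}

\begin{rem}
The bounds for exact solution also hold for symmetric positive definite matrices. Let $\delta=2^{-n-3}$, $E=\operatorname{diag}(\delta^i)$ and $\tilde A=E-EL-L^TE$. Then $\|E^{-1}\tilde A-A\|_\infty\le\delta$. So $\tilde A$ is symmetric and strictly diagonally dominant, with the same band, and it is an $M$-matrix if $L\ge0$. For $\|\sigma\|_\infty\le1$, the solution of LCP$(E\sigma,\tilde A)$ has norm at most $4$. It therefore lies within $8\delta=2^{-n}$ of the solution of LCP$(\sigma,A)$.
\end{rem}

Finally we show that the bandwidths in Theorem \ref{hard} cannot be reduced.

\begin{thm}\label{easy}
Let $A$ be a tridiagonal $P$-matrix or a pentadiagonal $M$-matrix, not necessarily triangular or symmetric. Method \ref{merge} returns the exact solution of \eqref{lcp}. It is a linear vector method with at most $\lceil\log n\rceil+2$ rounds and width $n^{O(1)}$. For rational data it can be carried out in $\NC$.
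\end{thm}

\begin{proof}
Let $x$ solve LCP$(\sigma',A_{SS})$ with $\sigma'$ admissible for $S$. Then $x_{S_1}$ solves LCP$(\sigma'_{S_1}+A_{S_1S_2}x_{S_2},A_{S_1S_1})$. This right-hand side agrees with $\sigma$ outside $\partial S_1$, because $A$ is banded and $\partial S\cap S_1\subset\partial S_1$. The same holds for $S_2$. So every member of $\F(S)$ is a candidate in Step 2, and the sets kept are exactly $\F(S)$. The family at the root contains the support of the solution, and Step 3 selects it.

For one candidate, \eqref{test} consists of at most $n$ strict or weak linear inequalities with at most four free variables. Fourier--Motzkin elimination of one variable at most squares the number of inequalities. The test therefore reduces to the signs of at most $n^{16}$ linear forms in $\sigma$, whose coefficients depend only on $A$, $S$ and $F$. By Theorem \ref{few}, a level has at most $n(n+1)^{18}$ candidates. Hence each of the $\lceil\log n\rceil$ levels is one linear round of polynomial width. Step 3 takes two more rounds.

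For rational data, a level requires matrix inversions, four elimination steps and the compaction of lists of polynomial length. All of these are in $\NC$. Only index sets pass from one level to the next, so all numbers keep polynomial length.
\end{proof}

\section{Numerical examples}

Two small computations in exact arithmetic illustrate Theorem \ref{folding}.

\begin{ex}
Let $k=2$ and $R_t=2^{-t}$. Table \ref{t1} lists the values of \eqref{fold}, multiplied by $16$. The input $u_0$ decreases and $v_0$ increases with $\xi$, and no coefficient is negative. Yet $u_2$ alternates. Each further stage doubles the number of alternations.
\begin{table}[h!]
\centering
\caption{Two folding stages.}\label{t1}
\begin{tabular}{|c|cc|cccc|cccc|}
\hline
$\xi$&$u_0$&$v_0$&$p_1$&$s_1$&$u_1$&$v_1$&$p_2$&$s_2$&$u_2$&$v_2$\\
\hline
$0$&16&0&4&0&12&16&0&1&\textbf{15}&16\\
$1/4$&15&7&3&0&15&15&0&0&\textbf{16}&15\\
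$1/2$&12&12&0&0&16&12&1&0&\textbf{15}&16\\
$3/4$&7&15&0&3&15&15&0&0&\textbf{16}&15\\
$1$&0&16&0&4&12&16&0&1&\textbf{15}&16\\
\hline
\end{tabular}
\end{table}
\end{ex}

\begin{ex}
Let $(w_1,w_2)=(3,1)$, so that $(R_0,\dots,R_3)=(10,5,2,1)$ and $H=100$. Table \ref{t2} shows that $u_3=H$ exactly for the subset sums $w=0,1,3,4$.
\begin{table}[h!]
\centering
\caption{A knapsack instance.}\label{t2}
\begin{tabular}{|c|ccc|c|}
\hline
$w$&$(u_0,v_0)$&$(u_1,v_1)$&$(u_2,v_2)$&$u_3$\\
\hline
0&(99, 19)&(84, 99)&(99, 99)&100\\
1&(91, 51)&(96, 91)&(99, 99)&100\\
2&(75, 75)&(100, 75)&(91, 99)&96\\
3&(51, 91)&(96, 91)&(99, 99)&100\\
4&(19, 99)&(84, 99)&(99, 99)&100\\
\hline
\end{tabular}
\end{table}
\end{ex}

\section{Conclusion}

On a five-point stencil, no sequence of linear solves and componentwise absolute values of polynomial size reproduces the projected sweep exactly in fewer rounds than the wavefront schedule, apart from a logarithmic factor. For banded problems, exact solution in logarithmically many rounds is possible up to three diagonals for $H_+$- and $P$-matrices and up to five for $M$-matrices, and no further.

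These are worst-case statements about exact or high-accuracy computation. They do not rank the convergence rates of \eqref{kdd} and projected SOR on the full five-point problem at a fixed tolerance. Method \ref{merge} locates the threshold, but its width is too large for practical use. We do not know whether the square root in \eqref{bound} can be removed for rational methods.

\end{document}
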